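# The Optimal Robust Rate for TD Learning with Linear Function Approximation Is $\|\theta^*\|^{3/2}/\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the curvature-free, or "robust", rate of Temporal Difference (TD) learning depends on the norm of the TD fixed point $\theta^*$. Lee and Orabona (2025) proved that unprojected TD(0) has error $\widetilde{\mathcal O}(\|\theta^*\|^2/\sqrt T)$, uniformly in the discount factor. We show that the optimal exponent is $3/2$. With bounded rewards and features, and mixing time $\tau$, no estimator has a smaller worst-case error than order $\|\theta^*\|^{3/2}\sqrt{\tau/T}$. An unprojected variant of TD(0) attains this rate up to a universal constant, without knowing $\|\theta^*\|$. It accumulates TD updates in a vector $w$ and, up to a cap, predicts with $\|w\|w$. Some nonlinearity is necessary: a method that is linear in the rewards, such as TD(0) with any preset stepsizes, cannot improve the exponent $2$ for all norms simultaneously.

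## 1 Introduction

TD learning (Sutton, 1988) estimates the value of a policy from one trajectory. With linear function approximation, it converges to the solution $\theta^*$ of a projected Bellman equation (Tsitsiklis and Van Roy, 1997). Most finite-time guarantees for this convergence are of two types. *Fast* rates decay as $1/T$, but they deteriorate when the features are ill-conditioned. *Robust* rates decay as $1/\sqrt T$, and they involve neither the conditioning nor the dimension.

Lee and Orabona (2025) showed that TD(0) has a robust rate without any projection. Suppose that rewards and features are bounded by $1$, and that $\|\theta^*\|\le B$ with $B\ge1$. Their bound is $\widetilde{\mathcal O}(B^2/\sqrt T)$ for every discount factor $\gamma$, once $T$ is large relative to the mixing time.

In this bound, $B$ is the only remaining measure of difficulty, and it is rarely small. Values are typically of order $1/(1-\gamma)$, and bounded features need weights of at least that size to represent them. In least-squares regression, the dimension-free rate is linear in $B$ (Shamir, 2015). It is therefore natural to ask whether the second factor of $B$ comes from the analysis, from the algorithm, or from the problem.

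**Table 1.** Robust bounds that are uniform in $\gamma$. All methods may use $T$ and the feature bound, and $r_\infty$ is the reward bound. Section 4 gives the ranges of validity of our bounds.

| Paper | Further inputs | Without projection | Bound |
|---|---|---|---|
| Liu and Olshevsky (2021) | $B$ | no | $\widetilde{\mathcal O}(\tau B^2/\sqrt T)$ |
| Lee and Orabona (2025), for $\log T\gtrsim\tau^3$ | none | yes | $\widetilde{\mathcal O}(B^2/\sqrt T)$ |
| Lee and Orabona (2026) | $\tau$ | yes | $\widetilde{\mathcal O}(\tau B^2/\sqrt T)$ |
| **Corollary 4.3(a)** | $r_\infty,\tau$ | yes | $\mathcal O(B^{3/2}\sqrt{\tau/T})$ |
| **Corollary 4.3(b)** | $r_\infty$ | yes | $\mathcal O((\tau B)^{3/2}/\sqrt T)$ |
| **Theorem 4.1**, every estimator | all but the transition matrix | – | $\Omega(B^{3/2}\sqrt{\tau/T})$ |

**Contributions.** We show that a factor $\sqrt B$ comes from the problem and a factor $\sqrt B$ from the algorithm.

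1. We prove a lower bound of order $B^{3/2}\sqrt{\tau/T}$ for all estimators. For a fixed discount factor, we show that the minimax rate is $B\sqrt{\min\{B,(1-\gamma)^{-1}\}\,\tau/T}$.
2. We give an unprojected algorithm that attains $B^{3/2}\sqrt{\tau/T}$ without knowing $B$, at the per-step cost of TD(0). The sample complexity is thus cubic in $B$, whereas the earlier bounds in Table 1 are quartic.
3. We prove that the exponent $2$ is tight for the algorithm of Lee and Orabona (2025). The same holds for every reward-linear method that has error $\widetilde{\mathcal O}(1/\sqrt T)$ when $\theta^*=0$.

## 2 Related Work

Bhandari et al. (2018) proved a robust rate for projected TD(0) under Markovian sampling. Liu and Olshevsky (2021) strengthened it with a potential that remains informative as $\gamma\to1$. Lee and Orabona (2025) removed the projection. In later work (2026), they obtained robust and fast rates with high probability from a single stepsize schedule. All these robust bounds are quadratic in $B$.

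Kobeissi and Berthier (2026) obtain a curvature-free $1/T$ rate for i.i.d. samples, with constants that depend on the dimension and on $(1-\gamma)^{-1}$. They remark that the usual quadratic bound on their noise parameter is probably loose. Lemma 5.1 gives the correct worst-case order for the stationary noise.

For $\gamma=0$ and i.i.d. data, the problem is norm-constrained regression, where Shamir (2015) proved a lower bound of order $B/\sqrt T$. Nagaraj et al. (2020) showed that Markovian data cost a factor of the mixing time in regression. Mou et al. (2020) and Duan and Wainwright (2022) give lower bounds for projected fixed points in terms of prescribed noise levels and spectral quantities. Our question is how much noise bounded rewards can generate at a given norm, and whether that noise forces an error.

Several ingredients of our upper bound are known:

- The algorithm is a form of dual averaging (Nesterov, 2009). Nonlinear radial functions of the gradient sum are standard in parameter-free online learning (McMahan and Orabona, 2014).
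- Its TD error reuses the previous prediction, as in true online TD (van Seijen and Sutton, 2014).
- Analyzing prediction errors along the whole path goes back to Schapire and Warmuth (1996).
- The Poisson equation is a classical tool for Markovian noise (Benveniste et al., 1990), also used by Lee and Orabona (2026).

## 3 Notation and Assumptions

Norms are Euclidean. The letter $C$ denotes universal constants that may change from line to line.

### 3.1 Discounted Markov Decision Processes

A fixed policy induces a Markov chain $(s_t)$ on a finite set $\mathcal S$, with transition matrix $P$. The rewards are $r_t=r(s_t,s_{t+1})$ and the discount factor is $\gamma\in[0,1)$. The initial distribution is arbitrary. We write $Z_t=(s_t,s_{t+1})$.

**Assumption 3.1.** The chain is irreducible and aperiodic, and the integer $\tau\ge1$ satisfies
$$\max_{s,s'}\|P^\tau(s,\cdot)-P^\tau(s',\cdot)\|_{\rm TV}\le\tfrac12 .$$

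Let $\pi$ be the stationary law. By submultiplicativity (Levin and Peres, 2017, Section 4.4),
$$\beta(t):=\max_s\|P^t(s,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}.\tag{1}$$
We write $\mathbb E_\pi$ for the expectation over a stationary transition $(s,s')$.

### 3.2 TD(0) with Linear Function Approximation

Given features $\phi:\mathcal S\to\mathbb R^d$, let $V_\theta(s)=\phi(s)^\top\theta$ and $\phi_t=\phi(s_t)$.

**Assumption 3.2.** The feature matrix has full column rank, $\|\phi(s)\|\le1$, and $|r(s,s')|\le1$.

General bounds $\phi_\infty$ and $r_\infty$ are handled by rescaling. For $\phi_\infty\|\theta^*\|\ge r_\infty$, our rate then reads $r_\infty^{1/2}(\phi_\infty\|\theta^*\|)^{3/2}\sqrt{\tau/T}$.

**Fixed point.** The TD fixed point is $\theta^*=A^{-1}b$, where
$$A=\mathbb E_\pi[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b=\mathbb E_\pi[r(s,s')\phi(s)].$$
Its TD error and noise level are
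$$\delta^*(s,s')=r(s,s')+\gamma V_{\theta^*}(s')-V_{\theta^*}(s),\qquad\sigma_*^2=\mathbb E_\pi[\delta^*(s,s')^2].$$

**Potential.** Let $\|V\|_D^2=\mathbb E_\pi V(s)^2$ and $\|V\|_{\rm Dir}^2=\frac12\mathbb E_\pi(V(s')-V(s))^2$. Like Lee and Orabona (2025), we measure the error by
$$f(\theta)=(1-\gamma)\|V_\theta-V_{\theta^*}\|_D^2+\gamma\|V_\theta-V_{\theta^*}\|_{\rm Dir}^2 .$$
Expanding the squares gives $f(\theta)=Q(\theta-\theta^*)$, where $Q(u)=u^\top Au$ (Liu and Olshevsky, 2021, Theorem 1).

**Risk.** An estimator $\hat\theta$ is a possibly randomized function of $s_0,\dots,s_T$. It may know $\mathcal S,\phi,r,\gamma,\tau$ and $B$. For fixed $\gamma,\tau,T$, define
$$\mathcal R(\hat\theta,B)=\sup\mathbb E f(\hat\theta).$$
The supremum is over all instances, in all dimensions, that satisfy both assumptions and $\|\theta^*\|\le B$. For $B\ge1$, we write
$$M=\min\{B,\,1/(1-\gamma)\}.$$

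## 4 The Optimal Robust Rate

We begin with the limit that applies to every estimator.

**Theorem 4.1.** For all $B\ge1$, $\gamma\in[0,1)$, integers $\tau,T\ge1$, and estimators $\hat\theta$,
$$\mathcal R(\hat\theta,B)\ge\frac1{2200}\min\left\{M,\;B\sqrt{\frac{M\tau}{T}}\right\}.$$
In particular, if $1-\gamma\le1/B$ and $T\ge\tau B$, then $\mathcal R(\hat\theta,B)\ge B^{3/2}\sqrt{\tau/T}/2200$. The hard instances are reversible, start from stationarity, and have a known constant reward.

The following algorithm attains this bound.

> **Algorithm 1: Unprojected TD(0) with a quadratic link**
>
> **Input:** budget $T$, stepsize $\eta>0$, cap $W\ge1$. Set $w_0=\theta_0=0$ and $p_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Observe $(s_t,r_t,s_{t+1})$ and predict $p_{t+1}=\phi_{t+1}^\top\theta_t$.
> 2. Set $\delta_t=r_t+\gamma p_{t+1}-p_t$.
> 3. Set $w_{t+1}=w_t+\eta\delta_t\phi_t$.
> 4. Set $\theta_{t+1}=\min\{\|w_{t+1}\|,W\}\,w_{t+1}$.
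>
> **Output:** $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$.

It differs from TD(0) in two places. Step 2 uses the stored prediction $p_t$ instead of $\phi_t^\top\theta_t$, and step 4 rescales the weights. The cap limits only the effective stepsize: the map in step 4 is onto $\mathbb R^d$.

**Theorem 4.2.** There are universal constants $c\in(0,1/4]$ and $C$ with the following property. Let $T\ge2$ and $\eta W\tau\log^2T\le c$. If $\|\theta^*\|\le B$ and $1\le B\le W^2$, then Algorithm 1 satisfies
$$\max_{t\le T}\mathbb E\|\theta_t\|^{3/2}\le C\,(B+\eta^2\tau T\sigma_*^2)^{3/2},\qquad
\mathbb Ef(\bar\theta_T)\le C\,\frac{(B+\eta^2\tau T\sigma_*^2)^{3/2}}{\eta T}.$$

**Corollary 4.3.** Let $T\ge2$, $B\ge1$ and $\|\theta^*\|\le B$.

**(a) Unknown norm.** Take $\eta=1/\sqrt{\tau T}$ and $W=c\sqrt{T/\tau}/\log^2T$. If $T\ge c^{-2}\tau B\log^4T$, then
$$\mathbb Ef(\bar\theta_T)\le CB^{3/2}\sqrt{\tau/T}.$$

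**(b) Unknown norm and mixing time.** Take $\eta=T^{-1/2}$ and $W=T^{1/4}$. If $\tau\log^2T\le cT^{1/4}$ and $B\le\sqrt T$, then
$$\mathbb Ef(\bar\theta_T)\le C(\tau B)^{3/2}/\sqrt T.$$

**(c) Fixed discount factor.** Take $\eta=\sqrt{B/(M\tau T)}$ and $W=\sqrt B$. If $T\ge c^{-2}\tau(B^2/M)\log^4T$, then
$$\mathbb Ef(\bar\theta_T)\le CB\sqrt{M\tau/T}.$$

Part (a) matches Theorem 4.1 up to a constant in the worst case over $\gamma$, and part (c) does so for each $\gamma$. When the condition in (c) fails, the estimator $\hat\theta=0$ has error at most $M$ (Lemma 5.1). This is within a factor $\mathcal O(\log^2T)$ of the lower bound.

**Could a better stepsize schedule achieve the same?** Call an estimator *reward-linear* if $\hat\theta=\sum_{t<T}r_t\mathbf c_t$, where the vectors $\mathbf c_t$ are functions of $\phi_0,\dots,\phi_T$ and of independent randomness. These functions may depend on $P,\phi,\gamma$ and $T$, but not on $r$. The class includes unprojected TD(0) and TD($\lambda$) started at zero, with any preset stepsizes, averaging or data dropping. It also includes least-squares TD with a preset ridge parameter.

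**Theorem 4.4.** For all $\gamma,\tau,T$ and $B\ge1$, every reward-linear estimator satisfies
$$\mathcal R(\hat\theta,B)\ge\frac14\min\left\{1,\;\frac{B^2}{1+4(1+T/\tau)\,\mathcal R(\hat\theta,0)}\right\}.$$
In particular, if $T\ge\tau$ and $\mathcal R(\hat\theta,0)\le K\sqrt{\tau/T}$ for some $K\ge1$, then
$$\mathcal R(\hat\theta,B)\ge\frac14\min\left\{1,\;\frac{B^2}{9K}\sqrt{\frac\tau T}\right\}.$$

For example, fix $\tau$ and let $B=T^{1/4}$. A reward-linear method with error $\mathcal O(T^{-1/2})$ at $\theta^*=0$ has worst-case error $\Omega(1)$ at norm $B$. With one setting of its parameters, Algorithm 1 has errors $\mathcal O(T^{-1/2})$ and $\mathcal O(T^{-1/8})$ in the two cases. This is an instance of a classical phenomenon in nonparametric statistics: linear estimators do not adapt to the size of the signal.

### 4.1 Detailed Comparison with Previous Results

**Comparison with robust rates.** Lee and Orabona (2025) work with $\beta(t)\le2\alpha^t$, where $\alpha\in[1/2,1)$, and assume $\log T\ge2/\log^3(1/\alpha)$. Assumption 3.1 then holds with $\tau=\lceil\log8/\log(1/\alpha)\rceil=\mathcal O(\log^{1/3}T)$. For $T$ above a universal constant, Corollary 4.3(b) therefore improves their $\widetilde{\mathcal O}(B^2/\sqrt T)$ to
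$$\mathcal O\big(B^{3/2}\sqrt{\log T/T}\big).$$
The only extra input is the reward bound. The restriction $B\le\sqrt T$ loses nothing in this comparison, because beyond it their bound exceeds the error $f(0)\le B$ of the initial point.

Conversely, their algorithm is reward-linear. Theorem 4.4 with $\tau=1$ shows that their analysis of it is tight up to logarithms for $1\le B\le T^{1/4}$.

**Comparison with fast rates.** When $M=B$ and $T\ge\tau B$, the instances in Theorem 4.1 have dimension of order $\sqrt{BT/\tau}$. Their curvature is at most the reciprocal of the dimension. The theorem is thus consistent with $1/T$ bounds whose constants involve the dimension or the curvature.

## 5 Proof Sketch and Differences with Prior Proofs

**Prior work: noise of size $B$.** A robust rate is, roughly, the radius times the noise level divided by $\sqrt T$. Earlier proofs bound the TD error by $1+2\|\theta\|$, which leads to $B^2$. That bound can be attained on individual transitions, but not in mean square at the fixed point.

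**Lemma 5.1.** If $\|\theta^*\|\le B$ and $B\ge1$, then $f(0)\le M$ and $\sigma_*^2\le6M$.

**Our lower bound: noise of size $\sqrt B$ is unavoidable.** Take a constant reward and $1-\gamma=1/B$. Include a feature $1+x/\sqrt B$, where $x$ is a fresh random sign at each step. Its weight is of order $B$, so its contribution to the value fluctuates by $\sqrt B\,x$.

We add many features that are weakly correlated with $x$. The fixed point uses them to cancel part of this fluctuation. Finding their weights is a regression problem with labels of size $\sqrt B$ and radius $B$, which costs $B\sqrt B/\sqrt T$. Holding the correlations fixed for about $\tau$ steps replaces $T$ by $T/\tau$.

**Our upper bound: a stepsize that grows with the iterate.** For noise $\sqrt B$, the right TD stepsize is $\sqrt{B/(\tau T)}$. Below the cap, Algorithm 1 moves $\theta_t$ with an effective stepsize of order $\eta\sqrt{\|\theta_t\|}$, so it does not need to know $B$.

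The squares of these stepsizes sum to about $B/\tau$. The induction of Lee and Orabona (2025) needs this sum to be small, so it does not apply. The stored predictions take its place. Each prediction error $v_t$ enters two consecutive TD errors with the same value. Hence $\sum_tv_t(v_t-\gamma v_{t+1})$ is a sum of squares plus a boundary term, on every path. These squares absorb the part of the second-order terms that is not due to $\delta^*$. The remaining part is linear in $\|w_t\|$, and a potential that is cubic below the cap absorbs it.

The full proofs are in Appendices B–E.

**Convergence result.** *Proof of Corollary 4.3.* In each case, the stated conditions give $B\le W^2$ and $\eta W\tau\log^2T\le c$. By Lemma 5.1, $\eta^2\tau T\sigma_*^2$ is at most $6B$ in (a) and (c), and at most $6\tau B$ in (b). Substituting into Theorem 4.2 gives the three bounds. ∎

## 6 Conclusion

The quadratic dependence on $\|\theta^*\|$ in the robust rate is tight for unprojected TD(0) with norm-independent preset stepsizes. Over all algorithms, the optimal exponent is $3/2$, and a radial rescaling of the weights attains it. Our optimal dependence on $\tau$ uses a bound on the mixing time. Our optimal rate for $B>1/(1-\gamma)$ uses a bound on the norm. We have not determined the cost of removing these two inputs.

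## Appendix A: Summary of Notation

The following notation is used to prove Theorem 4.2, under its hypotheses. Let $\mathcal F_t=\sigma(s_0,\dots,s_t)$, so that $w_t$ and $\theta_t$ are $\mathcal F_t$-measurable. For $t<0$, set $w_t=\theta_t=0$ and $\delta_t=0$. Define
$$q(v,v')=\tfrac12(v-\gamma v')^2+\tfrac12(1-\gamma^2)v^2,\qquad\psi(w)=\int_0^{\|w\|}x\min\{x,W\}\,dx,$$
so that $\theta_t=\nabla\psi(w_t)$. Along the trajectory, let
$$\Delta_t=\theta_t-\theta^*,\qquad v_t=p_t-V_{\theta^*}(s_t)=\phi_t^\top\Delta_{t-1},\qquad\xi_t=\gamma v_{t+1}-v_t,$$
$$q_t=q(v_t,v_{t+1}),\qquad a_t=\min\{\|w_t\|,W\},\qquad h_t=a_t+a_{t+1}.$$
Then $\delta_t=\delta^*(Z_t)+\xi_t$, $\xi_t^2\le2q_t$, and $h_t\le2W$.

Set $k=\tau\lceil2\log_2T\rceil$ and $\kappa=\eta Wk^2/\tau$. Then $\beta(k)\le T^{-2}$ and $\kappa\le25c$. Taking $c\le1/50$, we have
$$\eta W\le\eta W\tau\le\eta Wk\le\kappa\le\tfrac12,\qquad\eta kB\le\kappa B/W\le\sqrt B.\tag{2}$$

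## Appendix B: Technical Lemmas

The form $q$ is positive semidefinite and satisfies $q(v,v')\le2\max\{v^2,v'^2\}$. Direct expansion gives
$$v(v-\gamma v')=q(v,v')+\tfrac{\gamma^2}2(v^2-v'^2).\tag{3}$$
Under stationarity the last term has mean zero, so
$$Q(u)=\mathbb E_\pi\,q(V_u(s),V_u(s'))\le2\|u\|^2.\tag{4}$$
Also, for any function $G:\mathcal S^2\to[0,G_\infty]$, the Markov property gives
$$\big|\mathbb E[G(Z_{t+j})\mid\mathcal F_t]-\mathbb E_\pi G\big|\le\beta(j)G_\infty.\tag{5}$$

**Proof of Lemma 5.1.** We have
$$(1-\gamma)\|V_{\theta^*}\|_D^2\le Q(\theta^*)=b^\top\theta^*=\mathbb E_\pi[r(s,s')V_{\theta^*}(s)]\le\|V_{\theta^*}\|_D.$$
Hence $\|V_{\theta^*}\|_D\le1/(1-\gamma)$. Also $\|V_{\theta^*}\|_D\le B$, so $f(0)=Q(\theta^*)\le M$. By (4),
$$\sigma_*^2\le2+2\,\mathbb E_\pi(V_{\theta^*}(s)-\gamma V_{\theta^*}(s'))^2\le2+4Q(\theta^*)\le6M.\qquad∎$$

**Lemma B.1 (the link).** Let $a=\min\{\|w\|,W\}$ and $a'=\min\{\|w'\|,W\}$. Then:

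1. $\|\nabla\psi(w')-\nabla\psi(w)\|\le(a+a')\|w'-w\|$.
2. $\psi(w')\le\psi(w)+\langle\nabla\psi(w),w'-w\rangle+(a+a')\|w'-w\|^2$.
3. Each of $a^3$, $\|\nabla\psi(w)\|^{3/2}$ and $\|\nabla\psi(w)\|^2/W$ is at most $3\psi(w)$.
4. $B\|w\|\le\frac12\psi(w)+6B^{3/2}$.

*Proof.* For part 1, assume by symmetry that $\|w\|\le\|w'\|$, and write $a'w'-aw=a'(w'-w)+(a'-a)w$. The last term vanishes if $\|w\|\ge W$. Otherwise $\|w\|=a$, and its norm is at most $a\|w'-w\|$.

Part 2 follows by integrating part 1 along the segment from $w$ to $w'$, on which $\min\{\|\cdot\|,W\}\le\max\{a,a'\}$.

For $0<x\le\|w\|$ we have $\min\{x,W\}\ge xa/\|w\|$. Hence $3\psi(w)\ge a\|w\|^2$. Together with $a\le\|w\|$ and $a\le W$, this gives part 3.

For part 4, if $a\|w\|\ge6B$, then $B\|w\|\le a\|w\|^2/6\le\psi(w)/2$. Otherwise $\|w\|\le\max\{\sqrt{6B},6B/W\}\le6\sqrt B$. ∎

In particular,
$$\|\theta_{t+1}-\theta_t\|\le\eta h_t|\delta_t|.\tag{6}$$

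**Lemma B.2 (the Poisson equation).** Let $F(s)=\mathbb E[\delta^*(Z_0)\phi_0\mid s_0=s]$ and $U=\sum_{j\ge0}P^jF$. Then
$$U-PU=F,\qquad\max_s\|U(s)\|\le12\tau B,\qquad\mathbb E_\pi\|U(s)\|^2\le49\tau^2\sigma_*^2.$$

*Proof.* We have $\mathbb E_\pi F=b-A\theta^*=0$, $\|F(s)\|\le3B$, and $\mathbb E_\pi\|F\|^2\le\sigma_*^2$. Thus
$$P^jF(s)=\sum_{s'}(P^j(s,s')-\pi(s'))F(s')$$
has norm at most $6B\beta(j)$. By Cauchy–Schwarz,
$$\|P^jF(s)\|^2\le2\beta(j)\sum_{s'}(P^j(s,s')+\pi(s'))\|F(s')\|^2.$$
Averaging over $s\sim\pi$ gives $\mathbb E_\pi\|P^jF\|^2\le4\beta(j)\sigma_*^2$. By (1), $\sum_j\beta(j)\le2\tau$ and $\sum_j\sqrt{\beta(j)}\le3.5\tau$. So the series converges and solves the equation. Both bounds follow from the triangle inequality. ∎

Define
$$N_t=\delta^*(Z_t)^2+\|U(s_{t+1})\|^2/\tau^2,\qquad\sigma^2=\sigma_*^2+\tau B^2/T.$$
The variable $N_t$ is a function of $Z_t$ with values in $[0,153B^2]$ and stationary mean at most $50\sigma_*^2$. By (5),
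$$\mathbb E\sum_{t<T}N_t\le C\sigma^2T,\qquad\mathbb E\sum_{t<T}N_t^2\le CB^2\sigma^2T,\qquad\mathbb E[N_t\mid\mathcal F_{t-k}]\le C\sigma^2\quad(t\ge k).\tag{7}$$

## Appendix C: Bias and Second-Order Terms

We bound three quantities in terms of each other:
$$X=B^{3/2}+\max_{t\le T}\mathbb E\psi(w_t),\qquad S=\mathbb E\sum_{t<T}q_t,\qquad Y=\eta^2\tau\,\mathbb E\sum_{t<T}h_t(\delta_t^2+N_t).$$
All three are finite, because there are finitely many trajectories of length $T$. Lemma B.1(3), Jensen's inequality and $\sqrt B\le W$ give, for $t\le T$,
$$B^2\le WX,\qquad\mathbb E\|\Delta_t\|^2\le6WX,\qquad\mathbb Ea_t\le(3X)^{1/3}.\tag{8}$$

**Lemma C.1.** $X+\eta S\le C(B^{3/2}+\kappa X+Y)$.

*Proof.* Let $\mathcal D_t=\psi(w_t)-\langle\theta^*,w_t\rangle$, so $\mathcal D_0=0$. By Lemma B.1(2),
$$\mathcal D_{t+1}-\mathcal D_t\le\eta\delta_t\phi_t^\top\Delta_t+\eta^2h_t\delta_t^2.$$
Split the first-order term as
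$$\delta_t\phi_t^\top\Delta_t=\delta^*(Z_t)\phi_t^\top\Delta_t+\xi_tv_t+\xi_t\phi_t^\top(\theta_t-\theta_{t-1}).$$
By (3), $\xi_tv_t=-q_t+\frac{\gamma^2}2(v_{t+1}^2-v_t^2)$. By (6) and $\eta h_{t-1}\le1$,
$$\xi_t\phi_t^\top(\theta_t-\theta_{t-1})\le\tfrac14\xi_t^2+\eta^2h_{t-1}^2\delta_{t-1}^2\le\tfrac12q_t+\eta h_{t-1}\delta_{t-1}^2.$$
Summing over $t<m$, for any $m\le T$, gives the pathwise inequality
$$\mathcal D_m+\frac\eta2\sum_{t<m}q_t\le\frac\eta2\|\Delta_{m-1}\|^2+2\eta^2\sum_{t<m}h_t\delta_t^2+\eta\sum_{t<m}\delta^*(Z_t)\phi_t^\top\Delta_t.\tag{9}$$
By (2) and (8), the first two terms on the right have total expectation at most $3\kappa X+2Y$.

For the last term, Lemma B.2 gives
$$\mathbb E[\delta^*(Z_t)\phi_t\mid\mathcal F_t]=\mathbb E[U(s_t)-U(s_{t+1})\mid\mathcal F_t].$$
Since $\Delta_t$ is $\mathcal F_t$-measurable, summation by parts shows that the expectation of the last term is
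$$\eta\,\mathbb E\Big[\langle U(s_0),\Delta_0\rangle-\langle U(s_m),\Delta_m\rangle+\sum_{t<m}\langle U(s_{t+1}),\theta_{t+1}-\theta_t\rangle\Big].$$
The two boundary terms contribute at most
$$12\eta\tau B\,(B+\sqrt{6WX})\le C\eta\tau WX\le C\kappa X.$$
By (6), the sum contributes at most $\eta^2\tau\,\mathbb E\sum_{t<T}h_t|\delta_t|\sqrt{N_t}\le Y/2$.

Finally, Lemma B.1(4) gives $\mathcal D_m\ge\frac12\psi(w_m)-6B^{3/2}$. Therefore
$$\mathbb E\psi(w_m)+\eta\,\mathbb E\sum_{t<m}q_t\le C(B^{3/2}+\kappa X+Y).$$
Both terms on the left are nonnegative. Maximize over $m$ to bound $X$, and take $m=T$ to bound $\eta S$. ∎

**Lemma C.2.** With $\Gamma=\eta^2\tau T\sigma^2$, we have $Y\le C(\Gamma X^{1/3}+\kappa\eta S)$.

*Proof.* Let $J=\mathbb E\sum_{t<T}h_tN_t$. Since $\delta_t^2\le2N_t+4q_t$, we have
$$Y\le\eta^2\tau(3J+8WS),\qquad\mathbb E\sum_{t<T}\delta_t^2\le C(\sigma^2T+S).\tag{10}$$
To separate $h_t$ from $N_t$, we go back $k$ steps. The map $w\mapsto\min\{\|w\|,W\}$ is $1$-Lipschitz, so
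$$h_t\le2a_{t-k}+2\eta\sum_{i=0}^k|\delta_{t-i}|.$$
For $t<k$ we have $a_{t-k}=0$. For $t\ge k$, (7) and (8) give $\mathbb E[a_{t-k}N_t]\le C\sigma^2X^{1/3}$. For each fixed $i$, Cauchy–Schwarz, (7) and (10) give
$$\mathbb E\sum_{t<T}|\delta_{t-i}|N_t\le\Big(\mathbb E\sum_{t<T}\delta_t^2\Big)^{1/2}\Big(\mathbb E\sum_{t<T}N_t^2\Big)^{1/2}\le CB(\sigma^2T+S).$$
Hence
$$J\le C\sigma^2TX^{1/3}+C\eta kB(\sigma^2T+S).$$
By (2), $\eta kB\le\sqrt B\le\min\{X^{1/3},W\}$. Thus $J\le C(\sigma^2TX^{1/3}+WS)$. Substitute this into (10) and use $\eta\tau W\le\kappa$. ∎

The next lemma passes from errors along the path to the stationary potential.

**Lemma C.3.** $\eta\sum_{t<T}\mathbb Ef(\theta_t)\le C(X+\eta S+Y)$.

*Proof.* Let $\ell_t=\sum_{j=t-k}^{t-1}\|\theta_{j+1}-\theta_j\|$. By Cauchy–Schwarz, (6) and $h_t\le2W$,
$$\eta\,\mathbb E\sum_{t<T}\ell_t^2\le2\eta^3k^2W\,\mathbb E\sum_{t<T}h_t\delta_t^2\le2\kappa Y.\tag{11}$$
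By (4), $f(\theta_t)\le2Q(\Delta_{t-k})+4\ell_t^2$.

For $t<k$, we have $Q(\Delta_{t-k})=f(0)\le B$.

For $t\ge k$, the vector $u=\Delta_{t-k}$ is $\mathcal F_{t-k}$-measurable. By (4), (5) and (8),
$$\mathbb EQ(u)\le\mathbb E\,q(\phi_t^\top u,\phi_{t+1}^\top u)+12WX/T^2.$$
Moreover, $|\phi_t^\top u-v_t|\le\ell_t$ and $|\phi_{t+1}^\top u-v_{t+1}|\le\ell_t$. Hence $q(\phi_t^\top u,\phi_{t+1}^\top u)\le2q_t+4\ell_t^2$.

Summing over both ranges of $t$,
$$\eta\sum_{t<T}\mathbb Ef(\theta_t)\le2\eta kB+4\eta S+12\eta\,\mathbb E\sum_{t<T}\ell_t^2+24\eta WX/T.$$
The claim follows from (2), (11) and $\sqrt B\le X$. ∎

## Appendix D: Bounded Iterates

**Proof of Theorem 4.2.** Lemmas C.1 and C.2 give
$$X+\eta S\le C_1(B^{3/2}+\Gamma X^{1/3})+C_1\kappa(X+\eta S),$$
where $C_1$ is universal and does not depend on $c\le1/50$. Choose $c$ so that $25cC_1\le1/2$. The last term can then be moved to the left:
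$$X+\eta S\le2C_1(B^{3/2}+\Gamma X^{1/3}).$$
Young's inequality gives $2C_1\Gamma X^{1/3}\le X/2+C\Gamma^{3/2}$. Hence $X+\eta S\le C(B+\Gamma)^{3/2}$, and Lemma C.2 gives the same bound for $Y$. Since $B\le W^2$, (2) yields
$$\Gamma=\eta^2\tau T\sigma_*^2+\eta^2\tau^2B^2\le\eta^2\tau T\sigma_*^2+B.$$
The bound on the iterates follows from $\|\theta_t\|^{3/2}\le3\psi(w_t)$. The bound on $\mathbb Ef(\bar\theta_T)$ follows from Lemma C.3 and the convexity of $f$. ∎

## Appendix E: Lower Bounds

Both proofs use the same family of chains. Fix $d\ge1$, $\epsilon\in[0,1/2]$ and $\nu\in\{\pm1\}^d$. A state is a triple $(j,x,y)\in\{1,\dots,d\}\times\{\pm1\}^2$. Let
$$m_\nu(j,y)=\frac{1+\epsilon\nu_jy}{2d}.$$
At each step, $x$ is redrawn uniformly. Independently, with probability $1/\tau$, the pair $(j,y)$ is *refreshed* by a draw from $m_\nu$. Otherwise it is kept.

All transition probabilities are positive. The chain is reversible with respect to $\pi(j,x,y)=m_\nu(j,y)/2$, and we start it from $\pi$. Two copies driven by the same randomness agree after the first refresh. Since $(1-1/\tau)^\tau\le1/2$, Assumption 3.1 holds. The expected number of draws of $(j,y)$ up to time $T$, counting the initial one, is
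$$n=1+T/\tau.$$
Below, $\mathbf e_j$ denotes the $j$th basis vector of $\mathbb R^d$.

### E.1 Proof of Theorem 4.1

**The instances.** Set
$$\lambda=M^{-1/2},\qquad\epsilon^2=\frac14\min\Big\{1,\frac B{\sqrt{Mn}}\Big\},\qquad d=\lceil6n\epsilon^2\rceil.$$
Use the reward $r\equiv1/6$ and the features
$$\phi(j,x,y)=\tfrac13\,(1+\lambda x,\;xy\,\mathbf e_j)\in\mathbb R^{1+d},$$
with coordinates indexed by $0,\dots,d$. The coordinate functions are linearly independent, and $\|\phi\|^2\le5/9$. Neither the reward nor the features depend on $\nu$.

**The fixed point.** Since $x$ is redrawn at every step, $\mathbb E[\phi(s')\mid s]=(1/3,0)$. Therefore
$$9A=\begin{pmatrix}1-\gamma+\lambda^2&\lambda\epsilon\nu^\top/d\\ \lambda\epsilon\nu/d&I/d\end{pmatrix},\qquad9b=\begin{pmatrix}1/2\\0\end{pmatrix}.$$
Solving gives $\theta^*=(\vartheta,-\zeta\nu)$, where
$$\vartheta=\frac1{2\,(1-\gamma+\lambda^2(1-\epsilon^2))},\qquad\zeta=\lambda\epsilon\vartheta.$$
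Because $1-\gamma\le1/M$ and $\epsilon^2\le1/4$, we have $M/4\le\vartheta\le2M/3$. In particular, $\zeta^2\ge M\epsilon^2/16$. Also,
$$Md\epsilon^2\le6Mn\epsilon^4+M\epsilon^2\le\tfrac38B^2+\tfrac14M\le B^2.$$
It follows that $\|\theta^*\|^2\le\frac49(M^2+Md\epsilon^2)\le B^2$, so every instance is admissible.

**The loss.** For $u=(u_0,\tilde u)$, completing the square in $u_0$ gives
$$9Q(u)\ge\frac{\|\tilde u\|^2}d-\epsilon^2\Big(\frac{\nu^\top\tilde u}d\Big)^2\ge\frac{3\|\tilde u\|^2}{4d}.$$
Hence
$$f(\hat\theta)\ge\frac1{12d}\sum_{j=1}^d(\hat\theta_j+\zeta\nu_j)^2.\tag{12}$$

**Indistinguishability.** We follow Assouad's method. Let $\nu$ and $\nu'$ differ only in coordinate $j$, with $\nu_j=1$. Then
$${\rm KL}(m_\nu\|m_{\nu'})=\frac\epsilon d\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}d.$$
The trajectory is a function of the refresh times, the signs $x$, and the draws from $m_\nu$. Only the law of these draws depends on $\nu$. By the chain rule and data processing, the two trajectory laws have KL divergence at most $3n\epsilon^2/d\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

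For every real $z$, we have $(z+\zeta)^2+(z-\zeta)^2\ge2\zeta^2$. Integrate this against the common part of the two laws of $\hat\theta_j$, which has mass at least $1/2$:
$$\mathbb E_\nu(\hat\theta_j+\zeta)^2+\mathbb E_{\nu'}(\hat\theta_j-\zeta)^2\ge\zeta^2.$$
Averaging (12) over $\nu\in\{\pm1\}^d$ now gives
$$\mathcal R(\hat\theta,B)\ge\frac{\zeta^2}{24}\ge\frac{M\epsilon^2}{384}=\frac1{1536}\min\Big\{M,\;B\sqrt{M/n}\Big\}.$$
If $T\ge\tau$, then $n\le2T/\tau$. If $T<\tau$, then $n<2$ and $B\sqrt{M/n}\ge M/\sqrt2$. In both cases the theorem follows from $1536\sqrt2<2200$. ∎

### E.2 Proof of Theorem 4.4

Let $R_0=\mathcal R(\hat\theta,0)$. If $R_0$ is infinite, there is nothing to prove. Otherwise take $d=\lfloor4nR_0\rfloor+1$, the chain with $\epsilon=0$, and the features $\phi(j,x,y)=x\mathbf e_j\in\mathbb R^d$. For every $\gamma$, we have $A=I/d$ and $f(\theta)=\|\theta-\theta^*\|^2/d$.

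The refresh times divide $\{0,\dots,T-1\}$ into intervals $I_1,\dots,I_L$, with $\mathbb EL\le n$. Let $(j_i,y_i)$ be the pair held during $I_i$, and let $\mathbf g_i=\sum_{t\in I_i}x_t\mathbf c_t$. The features do not involve $y$. So, conditionally on $L$ and all the pairs $(j_i,\mathbf g_i)$, the signs $y_i$ are independent and uniform. The joint law of these variables does not depend on the reward function.

**Pure noise.** Let the reward be $xy$, evaluated at the current state. Then $b=0$, so $\theta^*=0$, and $\hat\theta=\sum_iy_i\mathbf g_i$. Therefore
$$\mathbb E\sum_i\|\mathbf g_i\|^2=\mathbb E\|\hat\theta\|^2\le dR_0.$$

**Pure signal.** Let $\zeta=\min\{1,B/\sqrt d\}$, and draw $\nu$ uniformly from $\{\pm1\}^d$, independently of everything else. Let the reward be $\zeta\nu_jx$. Then $\theta^*=\zeta\nu$ has norm at most $B$, and $\hat\theta=\zeta\sum_i\nu_{j_i}\mathbf g_i$. Averaging over $\nu$ and applying Cauchy–Schwarz,
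$$\mathbb E\langle\hat\theta,\nu\rangle=\zeta\,\mathbb E\sum_i\langle\mathbf g_i,\mathbf e_{j_i}\rangle\le\zeta\sqrt{n\,dR_0}\le\zeta d/2.$$
Since $\langle\theta^*,\nu\rangle=\zeta d$ and $\|\nu\|^2=d$, Cauchy–Schwarz and Jensen's inequality give
$$\mathcal R(\hat\theta,B)\ge\frac{\mathbb E\langle\hat\theta-\theta^*,\nu\rangle^2}{d^2}\ge\frac{\zeta^2}4\ge\frac14\min\Big\{1,\frac{B^2}{1+4nR_0}\Big\}.$$
Finally, if $T\ge\tau$ and $R_0\le K\sqrt{\tau/T}$ with $K\ge1$, then $1+4nR_0\le9K\sqrt{T/\tau}$. This gives the second statement. ∎
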